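\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\estab}{\epsilon_{\mathrm{stab}}}

\title{A Square-Root Proof of the Fine-Grained Generalization Bounds for Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

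\begin{abstract}
Lei and Ying (2020) bounded the excess risk of multi-pass stochastic gradient descent (SGD) on nonnegative convex losses without assuming bounded gradients. They gave one analysis for smooth losses and a much longer one for losses with H\"older continuous subgradients. We prove both results, under the same hypotheses and with the same rates, by one short and self-contained argument. After a constant is added to such a loss, its square root is Lipschitz. The constant changes neither the algorithm nor the excess risk, so the classical stability argument for Lipschitz losses can be applied to the square root, with expectations replaced by $L^2$ norms. This gives a single explicit inequality for every H\"older exponent, and the theorems of Lei and Ying follow by squaring it.
\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) usually visits a training example more than once. The loss seen at a step is then a biased estimate of the population risk, and a convergence proof alone gives no guarantee on new data. For convex, smooth and Lipschitz losses, Hardt, Recht and Singer~\citep{hardt} controlled the bias by a short argument. Two runs on neighboring samples move apart only when they draw the example on which the samples differ, and a Lipschitz loss takes close values at close points.

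Lei and Ying~\citep{ly} dropped the Lipschitz assumption and weakened smoothness. Their main result is an excess risk bound in two parts. For smooth losses, their Theorem~4 gives the rate $O(n^{-1/2})$ from $n$ examples, and $O(n^{-1})$ if some model has zero risk. For $\alpha$-H\"older subgradients, their Theorem~7 gives the corresponding rates $O(n^{-1/2})$ and $O(n^{-(1+\alpha)/2})$.

The price of this generality is a longer proof. Optimization, stability and the passage from stability to risk are each treated twice. In the H\"older case, fractional powers of the risks enter all three, and the generalization gap has to be extracted from a nonlinear inequality in which it appears on both sides.

We show that the short argument of~\citep{hardt} suffices once it is applied to the right function. Our contributions are the following.

\noindent$\bullet$~ We add a constant $\delta$ to the loss $f$ so that $\sqrt{f+\delta}$ is Lipschitz. The passage from stability to risk then becomes the triangle inequality in $L^2$, and $\delta$ cancels when the result is squared.

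\noindent$\bullet$~ We obtain one explicit bound for all $\alpha\in[0,1]$. Its proof uses one elementary lemma, also proved here, after which the H\"older exponent plays no role. There is no Gr\"onwall recursion and no implicit inequality to solve.

\noindent$\bullet$~ We deduce Theorem~4, Corollary~5 and Theorem~7 of~\citep{ly} in full, including projections and, in the smooth case, any number of passes and variable step sizes.

Section~\ref{sec:work} reviews earlier proofs and the sources of our tools. Section~\ref{sec:formulation} fixes the setting, Section~\ref{sec:main} states the results and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs.

\section{Related Work\label{sec:work}}

\textbf{Algorithmic Stability}. Bounding the generalization gap by exchanging one example is classical~\citep{be,ssss}. We use the coupling of~\citep{hardt} and measure it by the $\ell_2$ on-average model stability of~\citep{ly}. Bassily et al.~\citep{bassily} proved a pathwise distance bound of the shape \eqref{path} for non-smooth Lipschitz losses. Splitting the sampling indicators into their mean and a centered part is the expectation-variance decomposition that Lei, Sun and Liu~\citep{lsl} used for minibatch SGD.

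\smallskip
\textbf{Generalization Analysis of SGD}. The later derivations that we know either import results of~\citep{ly} or cover only part of its range. The convex risk bound in~\citep{lsl} is for smooth losses and constant steps, and it quotes Theorem~2 of~\citep{ly}. Peng et al.~\citep{peng} recover the smooth part of that theorem from an information-theoretic bound, and take the stability and optimization estimates from~\citep{ly}. Schliserman and Koren~\citep{sk} give a leave-one-out analysis of realizable problems. For smooth non-Lipschitz losses their comparison puts a factor $4$ on the empirical risk, so it does not give a vanishing excess risk when the best risk is positive. The extension to private SGD in~\citep{wlyz} again has separate theorems for smooth and H\"older losses.

\smallskip
\textbf{Self-bounding and Square Roots}. The gradient of a nonnegative smooth function is controlled by its value~\citep{sst}, and H\"older versions of this property and of co-coercivity appear in~\citep{yz}. It is noted in~\citep{sk} that self-bounding amounts to a power of the loss being Lipschitz. Zhou et al.~\citep{zdks} study square-root Lipschitz losses in uniform convergence for Gaussian data. Related square-root comparisons occur in leave-one-out bounds for kernel regression~\citep{zhang} and, for a smooth population risk, in~\citep{nn}. Replacing a H\"older bound by a quadratic bound plus a constant is due to Devolder, Glineur and Nesterov~\citep{dgn,universal}. What we add is to move that constant into the loss and run the stability argument on the square root, so that the constant is never paid as an additive error.

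\section{Problem Formulation\label{sec:formulation}}
The sample $S=(z_1,\ldots,z_n)$ consists of independent draws from a distribution $\rho$. A loss $f(\bw;z)$, with $\bw\in\rbb^d$, has empirical and population risks
\[
F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i),\qquad F(\bw)=\ebb_{z\sim\rho}[f(\bw;z)].
\]
Let $\Omega\subseteq\rbb^d$ be closed and convex, possibly all of $\rbb^d$, and let $\bw^*$ minimize $F$ on $\Omega$, with $F(\bw^*)<\infty$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_\Omega$ for the projection onto $\Omega$, which is $1$-Lipschitz. Expectations are over all randomness, $\|X\|_{L^2}=(\ebb X^2)^{1/2}$, and all maps are assumed measurable. The notation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

\begin{assumption}\label{ass}
There are $\alpha\in[0,1]$ and $L>0$ such that, for every $z$, the function $f(\cdot;z)$ is nonnegative and convex, and its chosen subgradient satisfies
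\[
\|\partial f(\bu;z)-\partial f(\bv;z)\|\le L\|\bu-\bv\|^\alpha\qquad\text{for all }\bu,\bv\in\rbb^d.
\]
\end{assumption}
The case $\alpha=1$ is $L$-smoothness. The case $\alpha=0$ allows non-differentiable losses such as the hinge loss.

\begin{definition}[Projected SGD]
Given step sizes $\eta_t>0$ and independent indices $i_t$, uniform on $\{1,\ldots,n\}$ and independent of $S$, set $\bw_1=0$ and
\[
\bw_{t+1}=\Pi_\Omega\big(\bw_t-\eta_t\partial f(\bw_t;z_{i_t})\big).
\]
The output is $\bar\bw_T=H^{-1}\sum_{t=1}^T\eta_t\bw_t$, where $H=\sum_{t=1}^T\eta_t$.
\end{definition}

\section{Stability with Convexity\label{sec:main}}

\subsection{Stability of the square root}
For $M,\eta>0$ define
\begin{equation}\label{delta}
\delta(M)=\sup_{r\ge0}\Big\{\frac{Lr^{1+\alpha}}{1+\alpha}-\frac{Mr^2}{2}\Big\},\qquad \kappa(\eta)=4\eta\,\delta(2/\eta).
\end{equation}
If $\alpha=1$ we only consider $M\ge L$ and $\eta\le2/L$, and then $\delta(M)=\kappa(\eta)=0$. If $\alpha<1$ the supremum is attained at $r^{1-\alpha}=L/M$, so
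\begin{equation}\label{orders}
\delta(M)=\frac{1-\alpha}{2(1+\alpha)}L^{\frac2{1-\alpha}}M^{-\frac{1+\alpha}{1-\alpha}},\qquad \kappa(\eta)\asymp\eta^{\frac2{1-\alpha}}.
\end{equation}
The H\"older condition enters only through the next lemma, proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Shifted losses]\label{lem}
Let Assumption~\ref{ass} hold and let $h=f(\cdot;z)$. For all $\bu,\bv\in\rbb^d$:
\begin{enumerate}[(a)]
\item $\|\partial h(\bu)\|^2\le2M\big(h(\bu)+\delta(M)\big)$;
\item $\sqrt{h(\bu)+\delta(M)}\le\sqrt{h(\bv)+\delta(M)}+\sqrt{M/2}\,\|\bu-\bv\|$;
\item $\big\|(\bu-\eta\partial h(\bu))-(\bv-\eta\partial h(\bv))\big\|^2\le\|\bu-\bv\|^2+\kappa(\eta)$.
\end{enumerate}
\end{lemma}

All rates below come from one inequality, proved in Appendix~\ref{app:root}.

\begin{theorem}[Square-root bound]\label{thm:root}
Let Assumption~\ref{ass} hold and let $1/(2M)\ge\eta_1\ge\cdots\ge\eta_T$. Put
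\[
R=F(\bw^*)+\delta(M),\qquad V=\eta_1\|\bw^*\|^2+2R\sum_{t=1}^T\eta_t^2,\qquad K=\sum_{t=1}^T\kappa(\eta_t).
\]
Then
\begin{equation}\label{root}
\sqrt{\ebb F(\bar\bw_T)+\delta(M)}\le\sqrt{R+\eopt}+\estab,
\end{equation}
where
\[
\eopt=\frac{\|\bw^*\|^2/2+MV}{H},\qquad
\estab=2M\sqrt V\Big(\frac1{\sqrt n}+\frac{\sqrt T}n\Big)+\sqrt{\frac{MK}2}.
\]
\end{theorem}

\begin{remark}
When \eqref{root} is squared, the shift cancels:
\begin{equation}\label{squared}
\ebb F(\bar\bw_T)-F(\bw^*)\le\eopt+2\estab\sqrt{R+\eopt}+\estab^2.
\end{equation}
It survives only through $R$, where it acts as extra noise. If we merely treated $f$ as smooth up to an error $\delta(M)$, that error would be added to the bound and would have to be as small as the target accuracy. Here it may be of order one, which is the choice that gives the rate $O(n^{-1/2})$ for $\alpha<1$.
\end{remark}

\subsection{Strongly smooth case}
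The next two statements are Theorem~4 and Corollary~5 of~\citep{ly}. They are the case $M=L$ of Theorem~\ref{thm:root}; see Appendix~\ref{app:smooth}.

\begin{theorem}[Generalization bounds]\label{thm:smooth}
Let Assumption~\ref{ass} hold with $\alpha=1$, and let $1/(2L)\ge\eta_1\ge\cdots\ge\eta_T$. For every $\gamma\ge1$,
\begin{multline*}
\ebb F(\bar\bw_T)-F(\bw^*)=O\bigg(\Big(\frac1\gamma+\frac{\sum_{t=1}^T\eta_t^2}{\sum_{t=1}^T\eta_t}\Big)F(\bw^*)+\frac1{\sum_{t=1}^T\eta_t}\\
+\frac{\gamma(1+T/n)}n\Big(1+F(\bw^*)\sum_{t=1}^T\eta_t^2\Big)\bigg),
\end{multline*}
with a constant that depends only on $L$ and $\|\bw^*\|$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:smooth}, let $T\asymp n$ and let $c>0$ be a constant.
\begin{enumerate}[(a)]
\item If $\eta_t=c/\sqrt T$, then $\ebb F(\bar\bw_T)-F(\bw^*)=O\big((1+F(\bw^*))/\sqrt n\big)$.
\item If $\eta_t=c$ and $F(\bw^*)=0$, then $\ebb F(\bar\bw_T)=O(1/n)$.
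\end{enumerate}
\end{corollary}

\subsection{Non-smooth case}
The next statement is Theorem~7 of~\citep{ly}. To derive it from Theorem~\ref{thm:root} we only have to choose $M$; see Appendix~\ref{app:holder}.

\begin{theorem}[Generalization bounds]\label{thm:holder}
Let Assumption~\ref{ass} hold with $\alpha\in[0,1)$, and let $\eta_t=cT^{-\theta}$ for a constant $c>0$. Then $\ebb F(\bar\bw_T)-F(\bw^*)$ is
\begin{enumerate}[(a)]
\item $O(n^{-1/2})$ if $\alpha\ge1/2$, $T\asymp n$ and $\theta=1/2$;
\item $O(n^{-1/2})$ if $\alpha<1/2$, $T\asymp n^{\frac{2-\alpha}{1+\alpha}}$ and $\theta=\frac{3-3\alpha}{2(2-\alpha)}$;
\item $O(n^{-\frac{1+\alpha}2})$ if $F(\bw^*)=0$, $T\asymp n^{\frac2{1+\alpha}}$ and $\theta=\frac{3-2\alpha-\alpha^2}4$.
\end{enumerate}
\end{theorem}

\begin{remark}
The original proofs of Theorems~\ref{thm:smooth} and~\ref{thm:holder} pass through eleven numbered statements, three of which (starred below) are quoted from other work. None of them is assumed here. The table shows what takes their place.
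\begin{center}\small
\begin{tabular}{llll}
\toprule
Task & \citep{ly}, smooth & \citep{ly}, H\"older & Here, all $\alpha$\\
\midrule
Gradient inequalities & A.1$^*$, C.1$^*$ & A.1$^*$, D.2$^*$, D.3 & Lemma~\ref{lem}\\
Optimization & A.2(c) & A.2(d), D.5 & \eqref{opt}\\
Stability & C.2, Thm.~3 & D.1 & \eqref{stab}\\
From stability to risk & Thm.~2(b) & Thm.~2(c), D.4 & \eqref{triangle}\\
\bottomrule
\end{tabular}
\end{center}
For $\alpha=1$, the estimate \eqref{opt} is the one in~\citep{ly}, and \eqref{triangle} is equivalent to their Theorem~2(b) with its free parameter optimized. The saving in that case is that two tuned Young inequalities and a geometric recursion become triangle inequalities. The larger saving is that the square-root form needs no smoothness, so the separate H\"older analysis disappears.
\end{remark}

\section{Conclusions\label{sec:conclusion}}
The generalization bounds of Lei and Ying for convex losses follow from the Lipschitz stability argument, applied in $L^2$ to the square root of a shifted loss. The smooth and non-smooth cases, with or without noise, differ only in the values substituted into one inequality. We have not treated the separate results of~\citep{ly} on non-convex individual losses, which assume bounded gradients.

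\appendix

\section{Proof on Shifted Losses\label{app:lemma}}
\begin{proof}[Proof of Lemma~\ref{lem}]
On a line with unit direction $\mathbf e$, the convex function $h$ is locally Lipschitz and has derivative $\langle\partial h,\mathbf e\rangle$ almost everywhere. Integrating from $\bu$ to $\bv$ and using \eqref{delta}, we get
\[
h(\bv)-h(\bu)-\langle\partial h(\bu),\bv-\bu\rangle\le\frac{L\|\bv-\bu\|^{1+\alpha}}{1+\alpha}\le\frac M2\|\bv-\bu\|^2+\delta(M).
\]
Take $\bv=\bu-\partial h(\bu)/M$ and use $h(\bv)\ge0$. This gives (a).

For $\varepsilon>0$, Part (a) bounds the derivative of $\sqrt{h+\delta(M)+\varepsilon}$ along any line by $\sqrt{M/2}$. Integrating and letting $\varepsilon\to0$ gives (b).

For (c), put $\bg=\partial h(\bu)-\partial h(\bv)$ and $h_{\bv}(\bw)=h(\bw)-h(\bv)-\langle\partial h(\bv),\bw-\bv\rangle$. The function $h_{\bv}$ is nonnegative and convex and satisfies the same H\"older condition as $h$. So (a) with $M=2/\eta$ gives
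\[
\eta\|\bg\|^2\le4h_{\bv}(\bu)+4\delta(2/\eta).
\]
As in the usual proof of co-coercivity~\citep{nesterov}, average this with the inequality in which $\bu$ and $\bv$ are exchanged. Since $h_{\bv}(\bu)+h_{\bu}(\bv)=\langle\bg,\bu-\bv\rangle$, we obtain $\eta^2\|\bg\|^2\le2\eta\langle\bg,\bu-\bv\rangle+\kappa(\eta)$. This is (c) with the square expanded.
\end{proof}

\section{Proof on Generalization by Stability of the Square Root\label{app:root}}
\begin{proof}[Proof of Theorem~\ref{thm:root}]
Write $\ell=f+\delta(M)$ and $a_t=\ebb\,\ell(\bw_t;z_{i_t})$.

\smallskip\noindent
\textbf{Optimization}. Expanding the update, and using convexity and Lemma~\ref{lem}(a), we have
\[
\|\bw_{t+1}-\bw^*\|^2\le\|\bw_t-\bw^*\|^2+2\eta_t\ell(\bw^*;z_{i_t})-2\eta_t(1-M\eta_t)\ell(\bw_t;z_{i_t}).
\]
Summing and then taking expectations gives, for every $k\le T$,
\begin{equation}\label{regret}
\sum_{t=1}^k\eta_t\big((1-M\eta_t)a_t-R\big)\le\|\bw^*\|^2/2.
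\end{equation}
As $M\eta_t\le1/2$, this implies $\sum_{t\le k}\eta_t(a_t-2R)\le\|\bw^*\|^2$. Multiply by $\eta_k-\eta_{k+1}\ge0$, reading $\eta_{T+1}$ as $0$, and sum over $k$. This gives the first bound below. Inserting it into \eqref{regret} with $k=T$ gives the second:
\begin{equation}\label{opt}
\sum_{t=1}^T\eta_t^2a_t\le V,\qquad \frac1H\sum_{t=1}^T\eta_ta_t\le R+\eopt.
\end{equation}

\smallskip\noindent
\textbf{Stability}. Draw $z'\sim\rho$ and a uniform $j\in\{1,\ldots,n\}$, independently of each other and of everything else. Let $\bw_t'$ be the run with the same indices and with $z_j$ replaced by $z'$. Put
\[
d_t=\|\bw_t-\bw_t'\|,\qquad \xi_t=\eta_t\|\partial f(\bw_t;z_j)-\partial f(\bw_t';z')\|.
\]
Exchanging $z_j$ and $z'$ exchanges the two runs. Hence $(\bw_t',z')$ has the law of $(\bw_t,z_j)$, which is also the law of $(\bw_t,z_{i_t})$. By Lemma~\ref{lem}(a), it follows that $\ebb\xi_t^2\le8M\eta_t^2a_t$.

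If $i_t=j$, then $d_{t+1}\le d_t+\xi_t$. Otherwise $d_{t+1}^2\le d_t^2+\kappa(\eta_t)$ by Lemma~\ref{lem}(c). Since $(x+y)^2+\kappa\le(\sqrt{x^2+\kappa}+y)^2$ for $x,y,\kappa\ge0$, induction from $d_1=0$ gives
\begin{equation}\label{path}
d_t\le\Big(\sum_{s<t}\kappa(\eta_s)\Big)^{1/2}+\sum_{s<t}\ibb_{[i_s=j]}\xi_s.
\end{equation}
The index $i_s$ is independent of $(S,z',j,i_1,\ldots,i_{s-1})$, which determines $\xi_s$. So the variables $(\ibb_{[i_s=j]}-1/n)\xi_s$ are martingale differences, hence orthogonal, with second moments at most $\ebb\xi_s^2/n$. Therefore
\begin{equation}\label{stab}
\|d_t\|_{L^2}\le\Big(\sum_{s<t}\kappa(\eta_s)\Big)^{1/2}+\Big(\frac1n\sum_{s<t}\ebb\xi_s^2\Big)^{1/2}+\frac1n\sum_{s<t}\|\xi_s\|_{L^2}.
\end{equation}
By \eqref{opt} we have $\sum_{s\le T}\ebb\xi_s^2\le8MV$. With Cauchy--Schwarz on the last sum, \eqref{stab} gives $\sqrt{M/2}\,\|d_t\|_{L^2}\le\estab$ for all $t\le T$.

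\smallskip\noindent
\textbf{Generalization}. Let $\tau$ be an independent time with $\Pr(\tau=t)=\eta_t/H$ for $t\le T$. Lemma~\ref{lem}(b) and the triangle inequality give
\begin{equation}\label{triangle}
\big\|\sqrt{\ell(\bw_\tau;z')}\big\|_{L^2}\le\big\|\sqrt{\ell(\bw_\tau';z')}\big\|_{L^2}+\sqrt{M/2}\,\|d_\tau\|_{L^2}.
\end{equation}
Since $z'$ is independent of $\bw_\tau$, the square of the left side is $\ebb F(\bw_\tau)+\delta(M)$. By convexity this is at least $\ebb F(\bar\bw_T)+\delta(M)$. The square of the first term on the right is $H^{-1}\sum_t\eta_ta_t\le R+\eopt$, and the second term is at most $\estab$. This proves \eqref{root}.
\end{proof}

\begin{remark}
The quantity $\|d_t\|_{L^2}$ is the $\ell_2$ on-average model stability of~\citep{ly}. Their stability bounds are not needed above, but they can be read off from \eqref{path} and \eqref{stab}, which require nothing of the step sizes except $\eta_s\le2/L$ when $\alpha=1$.

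For $\alpha=1$, the expectation of \eqref{path}, with Lemma~\ref{lem}(a) and Jensen's inequality, gives the $\ell_1$ bound in their Theorem~3. Its $\ell_2$ bound follows from \eqref{stab}, for every $p>0$ and up to an absolute constant, by Cauchy--Schwarz with weights $(1+p/n)^{t-1-s}$, whose reciprocals sum to at most $1+n/p$.

For $\alpha<1$, optimizing Lemma~\ref{lem}(a) over $M$ gives $\|\partial f\|=O(f^{\alpha/(1+\alpha)})$. Hence $\ebb\xi_s^2=O\big(\eta_s^2\,\ebb[F_S(\bw_s)^{2\alpha/(1+\alpha)}]\big)$ by concavity, and squaring \eqref{stab} gives their Theorem~6.
\end{remark}

\section{Proofs for the Strongly Smooth Case\label{app:smooth}}
\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Take $M=L$, so that $\delta(M)=K=0$ and $R=F(\bw^*)$. Squaring \eqref{root} with $(x+y)^2\le(1+1/\gamma)x^2+(1+\gamma)y^2$ gives
\[
\ebb F(\bar\bw_T)-F(\bw^*)\le\frac{F(\bw^*)}\gamma+\Big(1+\frac1\gamma\Big)\frac{\|\bw^*\|^2/2+LV}H+\frac{8L^2(1+\gamma)(1+T/n)V}n.
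\]
The claim follows because $\gamma\ge1$ and $V\le\|\bw^*\|^2/(2L)+2F(\bw^*)\sum_t\eta_t^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a), $H=c\sqrt T$ and $\sum_t\eta_t^2=c^2$; take $\gamma=\sqrt n$. In (b), $H=cT$; take $\gamma=1$.
\end{proof}

\section{Proof for the Non-smooth Case\label{app:holder}}
\begin{proof}[Proof of Theorem~\ref{thm:holder}]
We have $H=cT^{1-\theta}$ and, by \eqref{orders}, $K\asymp T^{1-\frac{2\theta}{1-\alpha}}$. In the three cases the exponents are as follows.
\[
\begin{array}{c|ccc}
 & \text{(a)} & \text{(b)} & \text{(c)}\\ \hline
1-\theta & \frac12 & \frac{1+\alpha}{2(2-\alpha)} & \frac{(1+\alpha)^2}4\\[4pt]
1-\frac{2\theta}{1-\alpha} & -\frac\alpha{1-\alpha} & -\frac{1+\alpha}{2-\alpha} & -\frac{1+\alpha}2
\end{array}
\]
Thus $H\asymp\sqrt n$ in (a) and (b), and $H\asymp n^{\frac{1+\alpha}2}$ in (c). In every case $K=O(1/n)$ and $n=O(T)$. Since $\eta_t=H/T$, we get
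\begin{equation}\label{const}
TV=H\|\bw^*\|^2+2RH^2,\qquad \estab^2=O\Big(\frac{M^2TV}{n^2}+\frac Mn\Big).
\end{equation}
Take $M=m$ in (a) and (b), and $M=mn/H$ in (c). Then $M\eta_t=O(m)$, so a small enough constant $m>0$ ensures $\eta_t\le1/(2M)$, and Theorem~\ref{thm:root} applies.

In (a) and (b), $R=O(1)$. By \eqref{const}, $TV=O(n)$, so $\eopt$ and $\estab$ are both $O(n^{-1/2})$. The claim follows from \eqref{squared}.

In (c), $M\asymp n^{\frac{1-\alpha}2}$, so $R=\delta(M)\asymp1/H$ by \eqref{orders}. By \eqref{const}, $TV=O(H)$, and therefore $MV=O(n/T)=O(1)$. Hence $R$, $\eopt$ and $\estab^2$ are all $O(1/H)$, and \eqref{squared} gives the bound $O(1/H)=O(n^{-\frac{1+\alpha}2})$.
\end{proof}

\end{document}
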